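# Plausible Demonstration Selection for Differentially Private In-Context Learning with Nearly Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many private demonstrations Differentially Private In-Context Learning (DP-ICL) needs when the language model performs implicit Bayesian inference. If the ground-truth concept has prior mass at least $e^{-K}$, non-private ICL needs $O(K)$ demonstrations for constant accuracy. We prove that, for every fixed $\gamma>0$, a polynomial-time $(\varepsilon,\delta)$-DP algorithm finds an equally accurate synthetic prompt from $\tilde O(K(KT)^\gamma/\varepsilon)$ private demonstrations, where $T$ is the bit length of a demonstration and $\delta$ is inverse polynomial. This is optimal up to $(KT)^\gamma$ and logarithms. The algorithm uses only next-token probabilities, and it needs no regularity or separation condition on the concepts. It selects demonstrations by the private-to-public likelihood ratio of Plausible Token Amplification. We also show that the Bayesian structure matters: a non-Bayesian model with the same order of cumulative in-context loss can force every query-efficient private algorithm to use nearly $K^2$ demonstrations.

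## 1. Introduction

In-Context Learning (ICL) adapts a frozen language model through demonstrations placed in its prompt. When the demonstrations are sensitive, Tang et al. (2024) replace them by synthetic ones generated under Differential Privacy (DP). The resulting prompt can then serve any number of queries at no further privacy cost.

Yamasaki et al. (2025) analyzed this approach through the Bayesian view of ICL (Xie et al., 2022). They gave a sufficient condition for the model to infer the ground-truth concept from noisy demonstrations: the divergence between concepts must exceed a threshold that grows with the noise, the vocabulary and the demonstration length. They also proposed Plausible Token Amplification (PTA), which favors tokens that are more likely under a private prompt than under a public one. Their analysis leaves a basic question open. How much more data does private ICL need than ordinary ICL?

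Two general approaches are available. Private hypothesis selection (Bun et al., 2019) uses $O(K/\varepsilon)$ records, but it enumerates $e^K$ concepts, which a language model does not expose. The reduction of Afzali et al. (2026a) treats the learner as a black box. Here its bound is cubic in $K$, or quadratic if its analysis is carried out in Hellinger distance. To our knowledge, no polynomial-time method with subquadratic sample size was known for general Bayesian models.

There are two obstacles. First, a teacher, meaning a copy of the model prompted with private records, may need $K$ records before it is useful. Releasing $K$ demonstrations by standard composition then takes about $\sqrt K$ disjoint teachers. Second, Bayesian inference is brittle. One wrong synthetic demonstration can eliminate the ground-truth concept, so a nearly correct generator is not enough. We overcome both obstacles.

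**Sample complexity of DP-ICL (Section 3):** Every Bayesian model admits private prompting with nearly linear sample size in polynomial time (Theorem 1). Small cumulative loss alone does not suffice (Theorem 2).

**Plausible Demonstration Selection (Section 4):** We build a private ensemble of overlapping teachers that avoids the square-root cost of composition (Theorem 3). We then use the PTA ratio to decide which proposed demonstrations enter the prompt.

## 2. Preliminaries

### 2.1. DP-ICL

Two laws are $(\varepsilon,\delta)$-*indistinguishable* if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if replacing one record yields indistinguishable outputs. Running a $(1,\delta)$-DP algorithm on a uniformly random subset containing at most an $\varepsilon/2$ fraction of the records is $(\varepsilon,\delta)$-DP (Balle et al., 2018).

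We write tokens in binary and pad each demonstration to $T$ bits. Thus $T$ is the token length times $\lceil\log_2|\mathcal V|\rceil$, where $\mathcal V$ is the vocabulary. Algorithms access the model only through next-token probabilities. Real arithmetic and Gaussian sampling have unit cost.

### 2.2. Bayesian analysis of ICL

A model is *Bayesian* if, for some prior $\pi$ on an arbitrary set of concepts, it gives a sequence of demonstrations the probability

$$p(y_1,\dots,y_k)=\int\prod_{i=1}^k p(y_i\mid\theta)\,\pi(d\theta).$$

This includes the HMM mixtures of Xie et al. (2022) when delimiters reset the hidden state. Conditional laws given a context of probability zero are taken to be uniform.

The private records $z_1,z_2,\dots$ are i.i.d. from $p_*=p(\cdot\mid\theta^*)$, where $\pi(\{\theta^*\})\ge e^{-K}$ and $K\ge1$. Writing $z_A=(z_i)_{i\in A}$, we have

$$p(z_A)\ge e^{-K}p_*(z_A).\tag{1}$$

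A prompt $S$ is $\alpha$-*accurate* if $p(S)>0$ and $d_{\rm TV}(p(\cdot\mid S),p_*)\le\alpha$. For input-label pairs, such a prompt gives classification error within $2\alpha$ of the Bayes error.

By (1), $D_{\rm KL}(p_*^{\otimes k}\|p)\le K$ for every $k$. The chain rule and Pinsker's inequality then show that $O(K/\alpha^2)$ records suffice without privacy.

## 3. Sample complexity of DP-ICL

**Theorem 1** (Bayesian models). *For every $\gamma\in(0,1]$ there are a constant $C_\gamma$ and an algorithm with the following properties. The algorithm receives $K$, parameters $\alpha,\varepsilon,\delta\in(0,1/2]$, next-token access to the model, and*

$$n\ \ge\ C_\gamma\,\frac{K\,(KT)^\gamma}{\alpha^{10}\,\varepsilon}\,\log^{C_\gamma}\frac{KT}{\alpha\delta}$$

*records.*

1. *It is $(\varepsilon,\delta)$-DP on all datasets.*
2. *It runs in time $(nT|\mathcal V|/\delta)^{C_\gamma}$.*
3. *In the setting of Section 2.2, with probability at least $4/5$ it outputs an $\alpha$-accurate prompt of $O_\gamma\big((K+\log\frac{T}{\alpha\delta})/\alpha\big)$ demonstrations.*

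Likelihood ratios may be unbounded, supports may differ, and concepts may be arbitrarily close to each other. For small constant $\alpha$ and $\delta\le\varepsilon$, even unbounded algorithms need $\Omega(K/\varepsilon)$ records. This follows by putting the uniform prior on the hypercube of discrete distributions in the private Assouad bound of Acharya et al. (2021).

The non-private rate uses only the bound on cumulative loss. The next theorem shows that efficient private prompting needs more.

**Theorem 2** (Non-Bayesian models). *Let $K\ge100$, and let $b$ be an integer with $4\log_2K\le b\le K$. There is a random pair $(Q,p_*)$, consisting of an autoregressive model and a law on $(2b+1)$-bit demonstrations, with these properties.*

1. *Always, $D_{\rm KL}(p_*^{\otimes k}\|Q)\le3K$ for all $k$.*
2. *Suppose a $(1,1/K)$-DP algorithm uses $n\le K^2/(100b)$ records, and its queries and output contain at most $2^{b/2}$ demonstrations in total. Then it outputs a prompt $S$ with $d_{\rm TV}(Q(\cdot\mid S),p_*)\le1/4$ with probability at most $1/10$.*

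Taking $b\asymp\log^2K$ gives a lower bound of $\Omega(K^2/\log^2K)$ records for polynomial-time algorithms. Both proofs are in Appendix C.

## 4. Proposed method

### 4.1. Problem formulation

For a teacher holding the records $z_A$, the PTA ratio of a synthetic prompt $S$ is

$$\Gamma(A,S)=\log\frac{p(S\mid z_A)}{p(S)}=\log\frac{p(z_A\mid S)}{p(z_A)}.\tag{2}$$

We set $\Gamma=-\infty$ when $p(z_A,S)=0$. The second form measures how much $S$ helps the model predict real records. By (1), it cannot greatly exceed $K$ unless $S$ overfits $z_A$.

We therefore accept a demonstration only if it raises $\Gamma$ by about $\alpha/2$, which can happen only about $K/\alpha$ times. Conversely, while $S$ is inaccurate, a noticeable fraction of genuine demonstrations achieve this gain. The argument never requires $\theta^*$ to survive in the posterior.

Fix a level $R$ of order $K$, up to an additive logarithm. Call $A$ *alive* if $\Gamma(A,S)\ge-R$. A proposal $y$ is tested by its shortfall

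$$f_{S,y}(z_A)=\mathbf 1\{A\text{ alive}\}\cdot\min\Big\{1,\ \frac1R\Big(\frac\alpha2-\log\frac{p(y\mid z_A,S)}{p(y\mid S)}\Big)^+\Big\}.\tag{3}$$

The logarithm is $-\infty$ when its numerator vanishes.

### 4.2. A private ensemble of overlapping teachers

A *bag* is a subset $B\subseteq[n]$. A *query* is a function $f(z_B)\in[-1,1]$. An analyst asks at most $N$ adaptive queries, grouped into at most $M$ consecutive *operations*.

The ensemble keeps a hidden, growing family $H$ of *blocked* index sets, each of size at most $d$. This family determines a law $\nu_H$ on bags. Query $t$ is answered by $F_t+\mathcal N(0,1)$, where $F_t=\mathbb E_{B\sim\nu_H}f_t(z_B)$. After any query, the ensemble may abort the current operation. Write $H^{-j}=\{E\in H:j\notin E\}$.

**Theorem 3** (Private ensemble). *For every $d\ge1$ there is a constant $C$ such that the following holds. Suppose*

$$L\ge2^{d+10},\qquad(n+1)^dN\le2^{L-1},\qquad q\le L^{-C}N^{-1/(d+1)}.$$

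*Put $\kappa=6(d+1)q$ and $J=L^CM$. There is an ensemble with these properties.*

**(a)** *For each $j$, the joint law of the analyst's view and the history of $H^{-j}$ is $(1,e^{-L})$-indistinguishable from its law when $z_j$ is replaced. The same holds when $z_j$ is removed.*

**(b)** *Always $|H|\le J$. Initially $H=\emptyset$. Under $\nu_H$, an index lying in no blocked set is included independently with probability $q$, and the rest of the bag has the law $\nu_H$ on the other indices.*

**(c)** *When blocking one more set changes the law from $\nu$ to $\nu'$, we have $\nu'\le e^\kappa\nu$ pointwise. There is also a coupling with $B'\subseteq B$ and $\mathbb E|B\setminus B'|\le\kappa$.*

**(d)** *An operation is not aborted while its queries so far satisfy either condition:*

- *$\sum_t{\rm Var}_{\nu_H}(f_t)\le2$; or*
- *for some $\sigma\ge e^{-L}$, there are at most $3L/\sigma^2$ of them, each with $f_t\ge0$ and $F_t\le4\sigma$.*

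**(e)** *The ensemble can be simulated within total variation distance $\beta\ge e^{-L}$ using $(nNL/\beta)^C$ steps and evaluations of the queries. Bounded unbiased estimates of the queries suffice.*

A bag contains about $qn$ records. Thus the overhead $1/q$ can be an arbitrarily small power of $N$, in place of $\sqrt N$. The proof is in Appendix D.

### 4.3. Plausible Demonstration Selection

A *teacher* $A$ is obtained from a bag by drawing $u$ uniformly from $[0,1]$ and keeping each index independently with probability $u$. A function of $z_A$ becomes a query by averaging over this thinning. We write $\mathbb E_A$ for the average over both the bag and the thinning.

To generate proposals, we encode each law $r$ on $\{0,1\}^T$ as a law $\tilde r$ on $\{0,1\}^{Tm}$, with $m$ odd. At each of the $T$ positions, draw a bit from $r$ given the decoded prefix. Emit $m$ independent copies of it, each correct with probability $2/3$, and decode them by majority. Every next-bit probability of $\tilde r$ lies in $[1/3,2/3]$ and is computable from those of $r$.

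Let $\tilde p_A$ encode $p(\cdot\mid z_A)$, and let $\Phi$ be the standard normal distribution function. The parameters below are set in Appendix C.1.

> **Algorithm 1** Plausible Demonstration Selection
>
> **Input:** two disjoint random sets of $n_0$ records. Each is served by its own ensemble, called the *generator* and the *selector*.
>
> Set $S\leftarrow\emptyset$. For $k=1,\dots,M$:
>
> 1. Store $S^{(k)}\leftarrow S$.
> 2. **Propose** (one generator operation). For $t=1,\dots,Tm$, ask the query $\Phi^{-1}(\tilde p_A(1\mid\tilde y_{<t}))$. Set $\tilde y_t=1$ if the answer is positive and $\tilde y_t=0$ otherwise. Let $y$ be the decoding of $\tilde y$, or $0^T$ if the operation is aborted.
> 3. **Test** (one selector operation). If $|S|<s$, ask query (3) $\lceil2L/\sigma^2\rceil$ times. If there is no abort and the mean answer is at most $5\sigma$, append $y$ to $S$.
>
> **Return** $S^{(k)}$ for a uniformly random $k$.

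## 5. Conclusion

For Bayesian language models, privacy costs only a factor $1/\varepsilon$ and an arbitrarily small power in sample size at constant accuracy, even with next-token access and polynomial time. For general models with the same cumulative loss, the cost can be nearly quadratic. The PTA ratio provides the measure of progress behind the upper bound.

# A. Limitations and future work

The result is theoretical. Our constant $C_\gamma$ grows exponentially in $1/\gamma$, the power of $1/\alpha$ is not optimized, and the running time is polynomial in $1/\delta$. Accuracy requires an exactly Bayesian model, so it does not cover the delimiter mismatch of Xie et al. (2022). Privacy requires no such assumption. Whether the factor $(KT)^\gamma$ can be made polylogarithmic remains open.

# B. Related works

**(i) DP-ICL methods.** Tang et al. (2024), PTA and Hot PATE (Cohen et al., 2023) aggregate disjoint teachers token by token. Romijnders et al. (2026) use a product of experts. Private posterior sampling (Wang et al., 2015) assumes bounded log-likelihoods and tempers the posterior, which next-token access does not provide.

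**(ii) Black-box privatization.** Linder et al. (2025), Brown et al. (2026) and Afzali et al. (2026b) privately evaluate scalar or vector statistics. The closest work is Afzali et al. (2026a), who couple the synthetic datasets of disjoint teachers. Those teachers must agree on an entire dataset, which causes the polynomial overhead.

**(iii) Techniques.** Our ensemble extends the individual filtering of Feldman and Zrnic (2021) to privacy losses that depend on other records. Average-case stability of subsampled queries appears in Blanc (2023) and Soloff et al. (2024). The bag law is the hypergraph version of Shearer's (1985) measure, and its positivity proof follows the induction of Galvin et al. (2024). We use the tree counters of Dwork et al. (2010) and the principle that privacy implies generalization (Dwork et al., 2015). Bounding the number of updates by a potential is in the spirit of Hardt and Rothblum (2010). Theorem 2 adapts the unforgeable-record idea used by Ullman and Vadhan (2011).

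# C. Missing proofs of the sample complexity of DP-ICL

## C.1. Parameters

Set

$$d=\lceil5/\gamma\rceil,\quad L=C_0\log\tfrac{KT}{\alpha\delta},\quad s=\lceil8(K+L)/\alpha\rceil,\quad R=\tfrac{\alpha s}2,\quad\eta=\tfrac\alpha{2400},\quad\sigma=\tfrac\eta R,$$

$$m=2\lceil9L\rceil+1,\quad M=\lceil10^5s/\alpha^2\rceil,\quad\tfrac1q=\lceil L^{C_1}\alpha^{-3}(KT/\alpha)^\gamma\rceil,\quad n_0=\lceil LM/(q\alpha^3)\rceil.$$

Each ensemble receives $N\le L^{O(1)}(KT/\alpha)^5$ queries. Choose $C_1$ and then $C_0$ large in terms of $\gamma$. Theorem 3 then applies with $n_0$ or $n_0+1$ records, $L$ exceeds any required constant, and

$$K,L\le R/4,\qquad qM\le\kappa J\le R/L^2,\qquad\max\{1/\delta,\ n_0s+1,\ M,\ T/\eta^2,\ 1/\sigma\}\le e^{L/8}.\tag{4}$$

The proposals do not depend on the selector's records. Given the proposals, $S$ always lies in a fixed family of at most $2^M$ prompts.

For $p(S)>0$, put $X(A,S)=p(z_A\mid S)/p_*(z_A)$. Define

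$$\varphi(A)=\log X(A,\emptyset)\ \text{ for the generator},\qquad\varphi(A)=\log\big(e^{-3R}+X(A,S)\big)\ \text{ for the selector}.$$

Let $\Delta(A,y)$ be the change in $\varphi$ when $y$ is added to $z_A$. For the selector with $p(S)=0$, set $\varphi=\Delta=0$. In all cases, using (1) for the generator,

$$\varphi\ge-3R,\qquad\varphi(\emptyset)\le1,\qquad\mathbb E_{y\sim p_*}e^{\Delta(A,y)}\le1.\tag{5}$$

## C.2. Teachers predict fresh demonstrations

Call the start of an iteration *sound* if, for both ensembles,

$$p_*\{y:\mathbb E_A|\Delta(A,y)|>\eta\}\le\eta.$$

**Lemma 1.** *Each iteration starts sound with probability at least $0.98$.*

*Proof.* Fix the iteration and one ensemble. For the selector, also fix the proposals. Let $P$ be the probability that $\mathbb E_A|\Delta(A,y)|>\eta$, taken over the run and a fresh $y\sim p_*$. By Markov's inequality, it suffices to show $P\le\eta/100$.

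Consider an auxiliary run with $n_0+1$ i.i.d. records. Let $\mathcal E_j$ be the event that $\mathbb E_A|\Delta(A,z_j)|>\eta$, with bags drawn from $\nu_{H^{-j}}$ on the indices other than $j$. In the run with $z_j$ removed, this event has probability exactly $P$. Theorem 3(a) gives

$$P\le e\Pr[\mathcal E_j]+e^{-L}.\tag{6}$$

We now bound the expected number of events $\mathcal E_j$ that occur. Give the indices independent uniform labels in $[0,1]$. For $j\in B$, let $A_j$ be the indices of $B$ with smaller labels, and put $\Delta_j=\Delta(A_j,z_j)$. Define

$$\psi(x)=\log\cosh\frac x2=\log\frac{1+e^x}2-\frac x2\ge0,\qquad Y=\prod_{j\in B}\frac{1+e^{\Delta_j}}2.$$

The $\Delta_j$ sum to $\varphi(B)-\varphi(\emptyset)$. So (5) gives $\sum_{j\in B}\psi(\Delta_j)\le\log Y+2R$.

For a fixed bag, labels and prompt, revealing the records in label order shows $\mathbb EY\le1$. Let $\bar Y$ be the sum, over all possible prompts, of the average of $Y$ over the labels and $B\sim\nu_\emptyset$. Then $\mathbb E\bar Y\le2^M$. Since $\nu_H\le e^{\kappa J}\nu_\emptyset$, Jensen's inequality gives

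$$\mathbb E_{B\sim\nu_H,\ \rm labels}\sum_{j\in B}\psi(\Delta_j)\le\kappa J+\log(1+\bar Y)+2R.$$

Suppose $j$ lies in no blocked set. By Theorem 3(b), its contribution to the left side is $q\,\mathbb E_A\psi(\Delta(A,z_j))$, with the label of $j$ playing the role of $u$. The function $\psi$ is even and convex, and $\psi(\eta)\ge\eta^2/9$. On $\mathcal E_j$, the contribution is therefore at least $q\eta^2/9$.

At most $dJ$ indices lie in blocked sets. Hence

$$\frac1{n_0+1}\sum_j\Pr[\mathcal E_j]\le\frac{dJ}{n_0}+\frac{9(\kappa J+M+1+2R)}{q\eta^2n_0}=O(\eta/L).$$

Averaging (6) over $j$ completes the proof. ∎

## C.3. Inaccurate prompts are extended

Call an operation *quiet* if at most $1/(2\kappa)$ sets are blocked during it. While an operation remains quiet, its bag law is at most twice the law at its start. Each ensemble has at most $2\kappa J$ operations that are not quiet.

**Lemma 2.** *Condition on the records and on a sound start. Let $G\subseteq\{0,1\}^T$ satisfy $p_*(G)\ge\alpha/4$. With probability at least $\alpha^2/200$, the generator proposes a member of $G$ or its operation is not quiet.*

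*Proof.* Let $\tilde p_*$ encode $p_*$. For an encoded string $\tilde y$, write $r_{A,t}$ and $r_{*,t}$ for the next-bit probabilities under $\tilde p_A$ and $\tilde p_*$. Using the bag law at the start of the operation, put

$$v_t=\mathbb E_A\big(\Phi^{-1}(r_{A,t})-\Phi^{-1}(r_{*,t})\big)^2,\qquad V=\sum_tv_t.$$

*Step 1: $V$ is usually small under $\tilde p_*$.* Let $y$ be the decoding of $\tilde y$. Let $\Lambda(\tilde y)$ be the probability that noisy copies of the bits of $y$ equal $\tilde y$. Every law $r$ satisfies $\tilde r(\tilde y)\ge r(y)\Lambda(\tilde y)$.

By Hoeffding's inequality, the measure $p_*(y)\Lambda(\tilde y)$ has total mass at least $1-\zeta$, where $\zeta=Te^{-m/18}\le\eta^2/2$. Its marginal on $y$ is at most $p_*$. So under $\tilde p_*$, the law of $y$ is within $\zeta$ of $p_*$. Moreover, $\tilde p_*(\tilde y)>e^\eta p_*(y)\Lambda(\tilde y)$ has probability at most $\zeta/(1-e^{-\eta})\le\eta$.

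Put $\ell_A=\log(\tilde p_*(\tilde y)/\tilde p_A(\tilde y))$. For the generator, $\Delta(A,y)=\log(p(y\mid z_A)/p_*(y))$. Soundness thus shows that the event $\mathcal G=\{\mathbb E_A\ell_A\le2\eta\}$ has probability at least $1-3\eta$.

Let

$$a_{A,t}=\sqrt{r_{A,t}r_{*,t}}+\sqrt{(1-r_{A,t})(1-r_{*,t})},\qquad Z=\mathbb E_A\frac{e^{-\ell_A/2}}{\prod_ta_{A,t}}.$$

Conditioning one bit at a time gives $\mathbb E_{\tilde p_*}Z=1$. On $\mathcal G$, Jensen's inequality gives $Z\ge1-\eta$. Therefore $\mathbb E(Z-1)^+=\mathbb E(1-Z)^+\le4\eta$.

The map $\Phi^{-1}$ is 3-Lipschitz on $[1/3,2/3]$, and $(r_{A,t}-r_{*,t})^2\le2(1-a_{A,t})\le-2\log a_{A,t}$. On $\mathcal G$, it follows that

$$V\le18\big(\tfrac12\mathbb E_A\ell_A+\log Z\big)\le18\big(\eta+(Z-1)^+\big).$$

By Markov's inequality, $\tilde p_*(V>1)\le93\eta$. Thus

$$\tilde p_*(y\in G,\ V\le1)\ge\alpha/4-94\eta\ge\alpha/5.$$

*Step 2: change of measure.* Consider an ideal operation whose answers have means $\Phi^{-1}(r_{*,t})$, with everything else unchanged. Its bits follow $\tilde p_*$.

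Stop both the real and the ideal operation when it ends, when it ceases to be quiet, or just before $\sum v_t$ would exceed 1. Until then,

$${\rm Var}(f_t)+\big(F_t-\Phi^{-1}(r_{*,t})\big)^2\le2v_t.$$

So no abort occurs, by Theorem 3(d). The squared differences between the two sequences of means sum to at most 2. The Gaussian likelihood ratio of the stopped ideal law to the stopped real law therefore has second moment at most $e^2$.

With probability at least $\alpha/5$, the ideal operation stops by ceasing to be quiet or by proposing a member of $G$. By Cauchy–Schwarz, the real probability of this event is at least $(\alpha/5)^2e^{-2}\ge\alpha^2/200$. ∎

**Lemma 3.** *Suppose an iteration starts sound, $|S|<s$, and $S$ is not $\alpha$-accurate. With conditional probability at least $\alpha^2/400$, the proposal is accepted or one of the two operations is not quiet.*

*Proof.* Suppose first that $p(S)>0$. Using the selector's $\Delta$, let

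$$G=\{y:\ p_*(y)>e^{\alpha/2}p(y\mid S),\ \ \mathbb E_A|\Delta(A,y)|\le\eta\}.$$

Strings failing the first condition contribute at most $\alpha/2$ to $\sum_y(p_*(y)-p(y\mid S))^+$, and this sum exceeds $\alpha$. Hence $p_*(G)\ge\alpha/2-\eta\ge\alpha/4$.

Fix $y\in G$ and an alive teacher $A$. Put $w=p(y\mid z_A,S)/p_*(y)$. If $w\ge1$, then $f_{S,y}=0$. Otherwise put $w'=\max\{w,e^{-R}\}$, so that $Rf_{S,y}\le\log(1/w')$.

By (1) and (2), $X(A,S)\ge e^{-R-K}\ge e^{-2R}$. Thus $\omega=e^{-3R}/X(A,S)$ is at most $w'$, and

$$e^{\Delta(A,y)}=\frac{\omega+w}{\omega+1}\le\frac{2w'}{1+w'}\le\sqrt{w'}.$$

It follows that $Rf_{S,y}\le2|\Delta(A,y)|$, and so $\mathbb E_Af_{S,y}\le2\sigma$. If $p(S)=0$, no teacher is alive, and this bound holds with $G=\{0,1\}^T$.

For $y\in G$, a quiet test has $F_t\le4\sigma$ throughout and is not aborted. It accepts if the average of its Gaussian noises is at most $\sigma$, which has probability at least $1/2$. Combining this with Lemma 2 proves the claim. ∎

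## C.4. Few proposals are accepted

**Lemma 4.** *The prompt reaches length $s$ with probability at most $0.09$.*

*Proof.* Fix the proposals. Except with probability $Me^{-L}\le0.01$, every completed test has average noise at least $-\sigma$. Then the test of the $i$-th accepted proposal $y_i$ contains a query $t_i$ with $F_{t_i}\le6\sigma$. Write $S_i=(y_1,\dots,y_i)$.

*Step 1: follow one teacher.* Independently of the run, draw $B_0\sim\nu_\emptyset$ and a thinning set $U$. The set $U$ contains each index with probability $u$, where $u$ is uniform. Evolve $B_0$ through the couplings of Theorem 3(c), and let $A_i$ be its state at query $t_i$, intersected with $U$. Then

$$A_0:=B_0\cap U\supseteq A_1\supseteq A_2\supseteq\cdots.$$

Given the run, $A_i$ has the teacher law of query $t_i$. So the losses $\ell_i=Rf_{S_{i-1},y_i}(z_{A_i})$ have expected sum at most $6\eta s=R/200$. The expected number of deleted indices is at most $\kappa J$. Except with probability $0.04$, we therefore have

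$$\sum_i\ell_i\le R/4,\qquad\text{and at most }r:=50\kappa J\text{ indices are deleted}.\tag{7}$$

*Step 2: exclude overfitting.* For $i\le s$ and $S'\in\{\emptyset,S_i\}$, define

$$Y_i(S')=\frac{p(z_{A_i}\mid S')\prod_{k<i}p(z_{A_k\setminus A_{k+1}}\mid z_{A_{k+1}},S_k)}{p_*(z_{A_1})}.$$

For a fixed chain and a fixed sequence $y_1,\dots,y_s$, the numerator is a probability mass function of $z_{A_1}$. Thus $\mathbb EY_i(S')\le1$.

Say that $B_0$ is *overfit* by the sequence if some chain in $B_0\cap U$ with at most $r$ deletions has some $Y_i(S')>e^{R/4}$. For fixed $B_0$, $U$ and sequence, (4) bounds the probability of this by

$$2s(n_0s+1)^re^{-R/4}\le e^{-R/8}.$$

The accepted sequence depends on the data, so one more step is needed. Generate $B_0$ by assigning the indices independently and uniformly to $1/q$ parts, and then choosing one part at random. For a fixed partition, $U$ and sequence, the parts are overfit independently. The probability that any of the at most $2^M$ possible sequences overfits at least a $1/50$ fraction of the parts is at most

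$$2^{M+1/q}e^{-R/(400q)}\le0.02.$$

Hence the accepted sequence overfits $B_0$ with probability at most $0.04$.

*Step 3: the ratio cannot keep growing.* Suppose that $s$ proposals are accepted and none of the exceptional events occurs. Put

$$g_i=\log\frac{p(y_i\mid z_{A_i},S_{i-1})}{p(y_i\mid S_{i-1})}.$$

We show by induction that $A_i$ is alive for $S_{i-1}$. This is clear for $i=1$.

If it holds for all $k<i$, then $\ell_k<R$ implies $g_k\ge\alpha/2-\ell_k$. In particular, the conditioning events below have positive probability. Exchangeability and Bayes' rule give $X(A_k,S_k)=e^{g_k}X(A_k,S_{k-1})$. Also,

$$Y_i(S')=X(A_i,S')\prod_{k<i}\frac{X(A_k,S_k)}{X(A_{k+1},S_k)}.$$

Telescoping, and using (1) and (7), we obtain

$$\Gamma(A_i,S_{i-1})=\log X(A_1,\emptyset)+\sum_{k<i}g_k-\log Y_i(\emptyset)\ge-K-\frac R4-\frac R4\ge-R.$$

This completes the induction. The same telescoping now gives

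$$\log Y_s(S_s)=\log X(A_1,\emptyset)+\sum_{k\le s}g_k\ge-K+R-\frac R4\ge\frac R2.$$

This contradicts the absence of overfitting. The exceptional probabilities sum to $0.09$. ∎

## C.5. Proof of Theorem 1

There are at most $s$ acceptances, and at most $4\kappa J\le s$ operations that are not quiet. By Lemma 3, the expected number of iterations satisfying its hypotheses is at most $800s/\alpha^2\le M/100$. Together with Lemmas 1 and 4, this shows that the returned prompt is inaccurate with probability at most $0.01+0.02+0.09$.

The two ensembles use disjoint records. By Theorem 3(a), the algorithm is $(1,e^{-L})$-DP on its $2n_0$ records. Simulate each ensemble within distance $\delta/100$. The success probability stays above $4/5$, and the algorithm is $(1,\delta)$-DP. Sampling its records from $n\ge4n_0/\varepsilon$ records gives $(\varepsilon,\delta)$-DP.

Finally, $n_0\le L^{O_\gamma(1)}K(KT)^\gamma\alpha^{-9-\gamma}$. Each teacher's value on a query takes polynomially many next-token evaluations, so Theorem 3(e) gives the running time. ∎

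## C.6. Proof of Theorem 2

Let $h:\{0,1\}^b\to\{0,1\}^b$ be a uniformly random function. Call the strings $(1,a,h(a))$ *keys*. The law $p_*$ outputs a uniform key with probability $1/K$, and the zero string otherwise.

Put $k_0=\lceil K/b\rceil$. The prediction of $Q$ depends on the number of distinct keys in the prompt.

- With at least $k_0$ keys, it is $p_*$.
- With between $1$ and $k_0-1$ keys, it is $p_*$ with the uniform key replaced by a uniform string starting with $1$.
- With no key, it is the previous law with the mass of the zero string split equally between $0\cdots00$ and $0\cdots01$.

Under $p_*$, the phase with no key lasts $K$ steps in expectation, and each step costs at most $(1+b/K)\log2$ in KL divergence. The middle phase lasts at most $2K(k_0-1)$ steps in expectation, and each costs $(b/K)\log2$. The total is at most $4K\log2\le3K$.

A prompt with no key has error above $1/4$, so a successful output contains a key. The data contain $k_0$ keys with probability at most $n/(Kk_0)\le0.01$.

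Suppose they contain fewer. Replace $Q$ by an oracle that recognizes only the keys in the data. The two runs agree until a new key is submitted. The modified run is independent of the unseen values of $h$, so it submits or outputs a new key with probability at most $2^{-b/2}$.

It remains to bound the chance of copying a key. If $z_i$ is replaced by the zero string, the output is independent of $z_i$. By DP, the probability that $z_i$ is a key and appears in the output is at most $(e\,2^{-b/2}+1/K)/K$. Summing over $i$ gives at most $0.02$. The three probabilities sum to less than $1/10$. ∎

# D. Privacy analysis

This section proves Theorem 3. One might try to delete each record once it becomes influential. However, a record can be influential only because another is present, and deleting it would then reveal that other record. We instead block small sets of records from appearing together. Blocking a set containing $j$ has almost no effect on the joint law of the other indices.

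Set

$$\tau_1=L^{-10},\quad\tau_{k+1}=\tau_k^2\ \ (k\ge1),\quad\lambda=1/\tau_d,\quad\tau_0=\lambda^dL^{d+2},\quad\rho=12\lambda^2q.$$

For $C$ large, the hypothesis on $q$ gives $\rho\le\tau_d$ and $N\rho^{d+1}\le\tau_{d+1}$.

## D.1. Bag laws

Call $W\subseteq[n]$ *free* if it contains no member of $H$. Put $q_i=qe^{-\kappa\deg_H(i)}$ and $q^W=\prod_{i\in W}q_i$. Define $\nu_H$ by its moments:

$$\nu_H(W\subseteq B)=q^W\,\mathbf 1\{W\text{ free}\}.\tag{8}$$

In this subsection, every index lies in at most $\lambda$ members of $H$.

**Lemma 5.** *For any rates $q_i\le\bar q\le1/(6\lambda)$, formula (8) defines a probability law $\nu$. It satisfies $\nu(B\cup\{i\})\le6\bar q\,\nu(B)$ for $i\notin B$.*

*Proof.* For a hypergraph $G$, let $Z(G)=\sum_{W\text{ free}}(-1)^{|W|}q^W$. This is zero if $G$ has an empty edge. Let $G/E$ remove the vertices of $E$ from the vertex set and from every edge. Let $G-v$ delete $v$ and all edges through it. Put $a=6\bar q\le1/\lambda$.

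We claim that if $G$ has degrees at most $\lambda$ and no empty edge, then $Z(G)>0$ and $0\le q_vZ(G/v)\le aZ(G)$ for all $v$. We use induction on the number of vertices, the empty case being trivial.

For smaller hypergraphs $G'$, iterating the claim shows that adding a nonempty edge $E$ gives

$$Z(G'+E)=Z(G')-(-1)^{|E|}q^EZ(G'/E)\le(1+a)Z(G').$$

Now $G/v$ is $G-v$ with at most $\lambda$ edges added. Hence $0\le Z(G/v)\le eZ(G-v)$. Therefore

$$Z(G)=Z(G-v)-q_vZ(G/v)\ge(1-e\bar q)Z(G-v)>0.$$

The claim follows because $e\bar q/(1-e\bar q)\le a$. Inclusion–exclusion gives $\nu(B)=q^BZ(H/B)$, which proves the lemma. ∎

**Proof of (c).** Suppose $E$ is being blocked. Fix $D\subseteq[n]\setminus E$, and put $a_U=\nu(D\cup U)$ for $U\subseteq E$.

First add $E$ without changing the rates. Checking the moments (8) shows that these masses become

$$a'_U=a_U-(-1)^{|E\setminus U|}a_E\le(1+6q)a_U.$$

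Next lower the rates, which keeps each index of $E$ independently with probability $e^{-\kappa}$. By Lemma 5, the resulting masses satisfy

$$a''_U\le e^{-\kappa|U|}\sum_{U\subseteq U'\subseteq E}a'_{U'}\le e^{-\kappa|U|}(1+6q)^{d+1}a_U\le e^{\kappa(1-|U|)}a_U.$$

Thus $\nu'\le e^\kappa\nu$. The total mass for each $D$ is unchanged, and only $U=\emptyset$ can gain mass. So $\nu'$ arises from $\nu$ by sometimes deleting $B\cap E$. This deletes at most $dq\le\kappa$ indices in expectation. ∎

We also need a two-stage description of $\nu_H$. Draw $\Omega\subseteq[n]$ by including each $i$ independently with probability $b_i=6\lambda q_i$. Then draw $B\subseteq\Omega$ from the law of Lemma 5 with all rates $1/(6\lambda)$, using the blocked sets contained in $\Omega$. The moments agree with (8).

Expand a query as $f(z_B)=\sum_{W\subseteq B}\hat f(W)$, and define

$$\partial_WF=\sum_{W'\supseteq W,\ W'\text{ free}}q^{W'}\hat f(W')=\sum_{U\subseteq W}(-1)^{|U|}\,\mathbb E f(z_{B\setminus U}),\qquad x_W=\lambda^{|W|/2}\partial_WF.\tag{9}$$

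Then $x_\emptyset=F$, and $x_W=0$ if $W$ is not free.

**Lemma 6.** *For $k\ge1$, we have $\sum_{|W|\ge k}x_W^2\le\rho^k\,{\rm Var}(f)$. If $f\ge0$ and $F\le\mu$, where $\mu\ge e^{-L}$, then $\sum_{|W|\le d}x_W^2\le e^2\mu^2(\lambda L)^d$.*

*Proof.* Let $\bar f=\mathbb E[f\mid\Omega]$, $\chi_i=(\mathbf 1\{i\in\Omega\}-b_i)/(1-b_i)$, and $\chi_W=\prod_{i\in W}\chi_i$. Checking monomials gives $\partial_WF=\mathbb E[\bar f\chi_W]$. The $\chi_W$ are orthogonal, and $\mathbb E\chi_W^2\le(12\lambda q)^{|W|}$. Bessel's inequality proves the first bound.

For the second, let $P=\sum_{|W|\le d}a_W\chi_W$ with $\|a\|_2=1$. The $\chi_i$ are independent and centered, and lie in $[-1,1]$. They are therefore conditional expectations of independent uniform signs.

Bonami's inequality states that a polynomial of degree $d$ in uniform signs has $r$-norm at most $(r-1)^{d/2}$ times its 2-norm, for $r\ge2$ (O'Donnell, 2014, Chapter 9). With Jensen's inequality, it gives $\|P\|_L\le L^{d/2}$. Hölder's inequality then gives

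$$\mathbb E[\bar fP]\le\mu^{1-1/L}L^{d/2}\le e\mu L^{d/2}.$$

Maximizing over $a$ proves the bound. ∎

## D.2. The mechanism

For query $t$ and $0\le|U|\le d$, put

$$c_U(t)=\sum_{W\supseteq U,\ 1\le|W|\le d}x_W(t)^2.$$

The *counter* of a nonempty $U$ sums $c_U(t)$ over all queries so far. The counter of $\emptyset$ restarts with each operation.

Each counter is tracked by a dyadic tree. When a dyadic interval $I$ of its queries ends, the mechanism records $c_U(I)=\sum_{t\in I}c_U(t)$ plus noise. The noise is Gaussian with standard deviation $\tau_{|U|}/L^2$, clipped at $L$ standard deviations. A prefix is a union of at most $L$ such intervals, so the counter is estimated within $\tau_{|U|}$.

When the estimate first exceeds $2\tau_{|U|}$, a nonempty $U$ is added to $H$. For $U=\emptyset$, the operation is aborted.

We check by induction over queries that all degrees are at most $\lambda$ and

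$$\text{the counter of }U\text{ is at most }4\tau_{|U|}.\tag{10}$$

The degree bound and Lemma 6 give $c_U(t)\le\rho\le\tau_d$. A counter that has not triggered is at most $3\tau_{|U|}$, and the counter of a blocked set stops growing. This gives (10).

Every blocked set has counter at least $\tau_d$, and $\sum_{U\ni j}c_U\le2^dc_{\{j\}}$. Hence $\deg_H(j)\le2^{d+2}\tau_1/\tau_d\le\lambda$, which completes the induction.

**Proof of (b).** Since $\sum_{U\ne\emptyset}c_U\le2^dc_\emptyset$, we have $|H|\le2^{d+2}M\tau_0/\tau_d\le J$. The independence statement follows from (8). ∎

**Proof of (d).** By Lemma 6, the counter of $\emptyset$ is at most $2\rho$ in the first case and at most $48e^2\lambda^dL^{d+1}$ in the second. Both are at most $\tau_0$, so the estimate does not exceed $2\tau_0$. ∎

## D.3. Privacy proof

Fix $j$, the analyst's randomness, and the noises of all counters with $j\in U$. The *transcript* consists of the answers and the noisy interval sums for all $U\not\ni j$. It determines the queries, the aborts and $H^{-j}$.

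Along a transcript, let $x^\circ_W(t)$ be the values (9) in the run with $z_j$ removed, with $x^\circ_W=0$ when $j\in W$. We compare the two runs' vectors of conditional means, dividing each coordinate by its noise level. The comparison passes through

$$x'_W=\mathbf 1\{j\notin W\}\big(x_W-\lambda^{-1/2}x_{W\cup\{j\}}\big).$$

These are the values obtained by setting $q_j=0$ and leaving the other rates unchanged. By Lemma 6 and (10),

$$\sum_t\sum_{|W|>d}x_W^2\le\tau_{d+1},\qquad\sum_t\sum_{W\ni i}x_W^2\le5\tau_1\quad\text{for every }i.\tag{11}$$

*Step 1: from $x$ to $x'$.* Fix $U\not\ni j$ with $|U|=k$, and an interval $I$. Put

$$y_{U,I}=\sum_{t\in I}\ \sum_{W\supseteq U\cup\{j\},\ |W|\le d+1}x_W(t)^2.$$

By (10) and (11), $y_{U,I}\le5\tau_{k+1}\le5\tau_k^2$. Also $c_U(I)\le4\tau_k$ and $1/\lambda\le\tau_k$. Expanding the squares and applying Cauchy–Schwarz gives

$$|c_U(I)-c'_U(I)|\le y_{U,I}+2\sqrt{c_U(I)\,y_{U,I}/\lambda}+y_{U,I}/\lambda\le9\tau_k\sqrt{y_{U,I}}.$$

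Each query lies in at most $L$ intervals of a tree, and each $W$ is counted for at most $2^d$ sets $U$. Including the answers, the normalized squared differences sum to at most

$$81L^4\cdot L\,2^d\cdot5\tau_1+5\tau_1\le L^{-4}.$$

*Step 2: from $x'$ to $x^\circ$.* Without $j$, the rate of $i\ne j$ is $(1+e_i)q_i$. Here $\log(1+e_i)$ is $\kappa$ times the number of blocked sets containing both $i$ and $j$. Let $\bar e_i\ge e_i$ be the final value of $e_i$. Then $\sum_i\bar e_i\le2d\kappa\lambda$. Expanding the product of rates in (9) gives

$$x^\circ_W-x'_W=\sum_{\emptyset\ne D\subseteq[n]\setminus\{j\}}\Big(\prod_{i\in D}e_i\Big)\lambda^{-|D\setminus W|/2}\,x'_{W\cup D}.$$

For each $i$, (11) gives $\sum_t\sum_{W\ni i}(x'_W)^2\le20\tau_1\le1$. The map $W\mapsto W\cup D$ is at most $2^{|D|}$-to-one. Taking the Euclidean norm over all $t$ and $W$, we get

$$\|x^\circ-x'\|\le\prod_i(1+2\bar e_i)-1\le8d\kappa\lambda=:\xi\le1.$$

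Let $\|\cdot\|_{U,I}$ restrict this norm to the coordinates counted in $c_U(I)$. Since $c'_U(I)\le9\tau_0$,

$$|c^\circ_U(I)-c'_U(I)|\le7\sqrt{\tau_0}\,\|x^\circ-x'\|_{U,I}.$$

The normalized squared differences therefore sum to at most $(1+49\cdot2^dL^5\tau_0\lambda^2)\xi^2$. This is at most $L^{-4}$ when $C$ is large.

*Step 3: Gaussian composition.* Along every transcript, the two normalized mean vectors are thus within $2L^{-2}$ of each other.

Now remove the clipping from the transcript noises. In the run with $z_j$, switch to the means $x^\circ_\emptyset$ and $c^\circ_U(I)$ after the first noise that exceeds its clipping level. These means remain defined by the first formula in (9). Each law changes by at most $2^{L+1}e^{-L^2/2}$ in total variation.

The modified laws are adaptive Gaussian sequences. Their normalized means are within $2L^{-2}$ along every transcript. The run without $z_j$ does not depend on the value of $z_j$, so the runs with two different values of $z_j$ have means within $\mu=4L^{-2}$.

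In either comparison and either direction, the log-likelihood ratio is a Gaussian martingale with total conditional variance at most $\mu^2$, plus a drift of at most $\mu^2/2$. It exceeds 1 with probability at most $e^{-1/(8\mu^2)}$. Together with the clipping errors, this gives $(1,e^{-L})$-indistinguishability and proves (a). ∎

## D.4. Algorithmic implementation

To sample $\nu_H$, use the two-stage description in D.1. Join two indices if they share a blocked set. This graph has degree at most $d\lambda$, so it has at most $n(ed\lambda)^r$ connected sets of size $r$. The probability that $\Omega$ contains one is at most $n(6ed\lambda^2q)^r\le n2^{-r}$.

The second stage factorizes over the components of $\Omega$. On a component of size less than $r$, inclusion–exclusion computes its law in time $4^r\,{\rm poly}(n,\lambda)$. Thus $\nu_H$ can be sampled within any distance $\beta'$ in time ${\rm poly}(n,\lambda,1/\beta')$.

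Using the second formula in (9), Monte Carlo estimation now gives all $O((n+1)^dN)$ conditional means to any inverse-polynomial accuracy. Each mean is used only after adding Gaussian noise of standard deviation at least $\tau_d/L^2$, whose clipping has negligible probability. Choose the accuracy and failure probability so that each noisy value changes by at most $\beta/(10(n+1)^dN)$ in total variation, and couple the two runs step by step. This proves (e) and completes the proof of Theorem 3. ∎
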